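\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Concatenation Can Be Far from Optimal for Binary Error Correcting Delivery with Coded Prefetching and a Fixed Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For several prefetching schemes, the best way to correct errors during delivery is known to be concatenation of an error-free delivery scheme with a classical code. We show that this fails for general coded prefetching over a binary link with adversarial errors, even when the number of users stays fixed as the files grow. For $\epsilon=2^{-\mu}$, $\mu\ge3$, we construct a linear prefetching scheme and one demand for which a linear delivery of $n$ bits corrects a fraction $1/4-\epsilon$ of errors, while every error-free delivery, linear or not, needs at least $\epsilon^{3/2}n$ bits. Any concatenation correcting the same fraction is then longer by a factor $\Omega(\epsilon^{-1/2}/\log(1/\epsilon))$. For a small error fraction $p$, we show that the least possible relative redundancy, over all such single-demand problems, is $(1+o(1))p\log(1/p)$ when measured against arbitrary error-free delivery. It is $\Theta(p)$ when measured against linear error-free delivery. The number of users is a very large constant that depends on the error fraction.
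\end{abstract}

\section{INTRODUCTION}
In coded caching \cite{MaN}, users store functions of a library before their demands are known, and a server later completes the demands by a broadcast. Once the prefetching and the demand are fixed, delivery is an index coding problem. Its side-information is coded whenever the prefetching is coded.

When the broadcast suffers errors, the natural remedy is \textit{concatenation}: take a shortest error-free delivery and protect it with a classical code. Karat, Thomas and Rajan \cite{KTR} proved that this gives optimal linear delivery for the coded prefetching of Chen, Fan and Letaief \cite{CFL}. The same is known for symmetric batch prefetching \cite{KTRb}, decentralized prefetching \cite{KR}, and the worst case demand with shared caches \cite{KDTR}. Each proof shows that the generalized independence number equals the min-rank for the scheme at hand. These results leave open whether concatenation is always asymptotically optimal in the usual regime of caching, where the number of users is fixed and the files are long.

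Dau, Skachek and Chee \cite{DSC} showed that concatenation is optimal among linear codes over large fields. They also gave a scalar binary example, the pentagon, where it uses ten transmissions and nine suffice. Byrne and Calderini \cite{ByC} extended their bounds to coded side-information. A finite example of this kind does not decide the question for long files. Separation of source and channel coding is known to fail under adversarial errors for lossy reconstruction \cite{KMP}, but here reconstruction is exact.

We answer the question in the negative for binary links. The contributions are as follows.
\begin{itemize}
\item From a pair of short nested codes we build a linear prefetching scheme for a fixed number of users, with an error correcting delivery scheme. We prove a lower bound for all error-free deliveries of this problem, including nonlinear ones (Section \ref{Sec:Lift}).
\item As the error fraction tends to $1/4$, concatenation loses an unbounded factor in length, even if both of its components are nonlinear and optimal. We also bound this loss from above (Section \ref{Sec:High}).
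\item As the error fraction tends to zero, the sphere-packing bound is attained to first order in the redundancy. Moreover, linear concatenation can be asymptotically suboptimal at every sufficiently small error fraction (Section \ref{Sec:Low}).
\end{itemize}
Our prefetching schemes are designed for one demand. We make no claim about the peak or average rate of the best prefetching for a given cache size.

Several ideas are borrowed. Masking by a subcode comes from wiretap coset coding \cite{OzW}, and the birthday effect in Example \ref{eg:rm} is the one behind the hidden matching problem \cite{BJK}. Monotone expanders are used much as in constructions of dimension expanders \cite{DvW}. The replacement argument of Section \ref{Sec:Replace} is in the spirit of the interpolation method \cite{Mon}.

Logarithms are to base 2. The binary entropy and binary divergence are $h(\cdot)$ and $\KL(\cdot\|\cdot)$. We write $[K]=\{1,\ldots,K\}$ and $y_+=\max(y,0)$. The notation $W<U$ means that $W$ is a subspace of $U$.

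\section{Preliminaries and Background}
This section fixes the model, recalls the classical results we need, and introduces the quantity that governs our lower bound.

\subsection{Error Correcting Delivery and Concatenation}
The server holds files $X_1,\ldots,X_N\in\F^F$. Each of $K$ users caches a linear function of the library, and user $i$ demands $X_{d_i}$. Call the resulting problem $\cI$. Two libraries are \textit{confusable} if, for some user, they give the same cache content and different values of the demanded file. A $\delta$-error correcting delivery of length $n$ maps libraries to $\F^n$ so that confusable libraries have images at distance at least $2\delta+1$. This is exactly the condition for every user to decode after any $\delta$ bit errors. A delivery with $\delta=0$ is called \textit{error-free}.

Let $\beta(\cI)$ be the least length of an error-free delivery. The least length of a linear one is the min-rank $\kappa(\cI)\ge\beta(\cI)$. A \textit{concatenation} maps the outputs of an error-free delivery injectively into a binary code of distance at least $2\delta+1$. That code has at least $2^{\beta(\cI)-1}$ words, and at least $2^{\kappa(\cI)}$ words if the error-free delivery is linear.

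For $0<p<1/4$, call $(p,\tau)$ \textit{realizable} if there is a sequence of problems $\cI$, with $K$ and $N$ fixed and $n\to\infty$, such that
\begin{itemize}
\item $\cI$ has a linear $\lfloor pn\rfloor$-error correcting delivery of length $n$, and
\item $\beta(\cI)\ge\tau n$.
\end{itemize}
Call the pair \textit{$\kappa$-realizable} if this holds with $\kappa$ in place of $\beta$. Let $C(p)$ and $C_\lin(p)$ be the corresponding suprema of $\tau$.

Let $R_c(\Delta)$ be the largest asymptotic rate of binary codes, linear or not, of relative distance $\Delta<1/2$. The Gilbert--Varshamov, Hamming and first linear programming bounds \cite{MS,MRRW} give
\begin{gather}
1-h(\Delta)\le R_c(\Delta)\le 1-h(\Delta/2),\label{eq:ham}\\
R_c(\Delta)\le h\big(\tfrac12-\sqrt{\Delta(1-\Delta)}\big).\label{eq:lp}
\end{gather}
To refute the optimality of concatenation, we exhibit realizable pairs in which $\tau$ exceeds these upper bounds at $\Delta=2p$.

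\subsection{Monotone Expanders}
Bourgain and Yehudayoff \cite{BY} proved the following. There are constants $d$ and $c_0>0$ such that, for all large $T$, there are $d$ strictly increasing partial maps $\psi_j$ from $[T]$ to $[T]$ with $|\bigcup_j\psi_j(A)|\ge(1+c_0)|A|$ whenever $|A|\le T/2$. We use this in the following form.

\begin{lem}\label{Lem:mix}
For every $\gamma>0$ there are integers $a,Q\ge1$ with the following property. For all large $T$, there are a list of $Q$ permutations of $[T]$ and a partition of $[T]$ into at most $a$ parts such that every listed permutation is increasing on every part. Moreover, for $\pi$ uniform in the list and any $z:[T]\to[-1,1]$ with mean $\bar z$,
\begin{equation}
\frac1T\sum_{t\in[T]}\big|\E_\pi z(\pi^{-1}(t))-\bar z\big|\le\gamma.\label{eq:mix}
\end{equation}
\end{lem}
\begin{IEEEproof}
Extend $\psi_j$ to a permutation by mapping the complement of its domain increasingly onto the complement of its range. Take these $d$ permutations, their inverses, and $2d$ copies of the identity. They define a symmetric lazy random walk of conductance at least $c_0/(4d)$. By Cheeger's inequality \cite{HLW}, its spectral gap is bounded below independently of $T$. Hence the list of all $Q=(4d)^b$ products of length $b$ satisfies \eqref{eq:mix} for some $b$ depending only on $\gamma$. Each product is increasing on the parts of a partition into at most $2^b$ sets. Take the common refinement of these partitions.
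\end{IEEEproof}

\subsection{Leakage of a Coset}
A \textit{channel law} is the distribution of a variable $z\in[-1,1]$ which, given $\theta=|z|$, equals $\theta$ with probability $(1+\theta)/2$ and $-\theta$ otherwise. It describes a binary symmetric channel whose crossover probability $(1-\theta)/2$ is random and known to the receiver. Its \textit{capacity} is $\E\cp(\theta)$, where
\begin{equation}
\frac{\theta^2}{2\ln2}\le\cp(\theta)\triangleq1-h\Big(\frac{1-\theta}2\Big)\le\theta^2.\label{eq:cap}
\end{equation}
Mixtures of channel laws are channel laws. An \textit{erasure law} is a law supported on $\{0,1\}$.

Let $W<\F^m$ have codimension $r$. For $z\in[-1,1]^m$ define
\begin{equation}
\Psi(z)=\frac1{|W|}\sum_{w\in W}\prod_{i}\big(1+(-1)^{w_i}z_i\big)
=\sum_{u\in W^\perp}\prod_{i:u_i=1}z_i .\label{eq:psi}
\end{equation}
Suppose the $z_i$ are independent and have channel laws. Write $z_i=(-1)^{e_i}\theta_i$, where the noise $e$ has conditional distribution $P_\theta(e)=\prod_i(1+(-1)^{e_i}\theta_i)/2$. Then
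\begin{equation}
\Psi(z)=2^rP_\theta(e+W),\quad\text{and hence}\quad\E[1/\Psi(z)]\le1.\label{eq:coset}
\end{equation}
Thus $\E\log\Psi(z)$ is the information that the channels reveal about the coset of a uniform input. Define the \textit{leakage}
\[
\lambda(W,\tau)=\sup\E\log\Psi(\varsigma z).
\]
Here $\varsigma$ is an independent uniform permutation of the coordinates, and the supremum is over independent $z_i$ with channel laws of capacity at most $\tau$. Let $\lambda_\lin(W,\tau)$ be the same supremum over erasure laws.

\section{Prefetching Schemes with Long Error-Free Delivery}
\label{Sec:Lift}
In our schemes the server sends a string $x$ uncoded. Each user cuts $x$ into blocks in its own way and needs each block only modulo $W$. An example shows why this can help.

\begin{exmp}\label{eg:rm}
Let $U$ be the first order Reed--Muller code of length $m=2^\mu$, and let $W=\{\mathbf0,\mathbf1\}$. Every word of $U\setminus W$ has weight $m/2$. There is an outer code over $U/W$, carrying more than $1/m$ bits per block, whose nonzero words vanish on at most a fraction $3/m$ of the blocks. A user whose uncertainty is confined to this code can correct almost a fraction $1/4$ of errors.

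Now suppose that an error-free server reveals a random fraction $\tau$ of the bits of $x$. One bit of a block says nothing about the block modulo $W$, and only about $(m\tau)^2/2$ of the blocks, as a fraction, receive two bits. So $\tau$ must be of order at least $m^{-3/2}$. This is far above the rate $O(m^{-2}\log m)$ that \eqref{eq:lp} permits.
\end{exmp}

The example is only a heuristic, since it tests one kind of delivery. The next theorem shows that finitely many users force the same bound on every delivery.

\begin{thm}\label{Thm:lift}
Let $W<U<\F^m$ with $v=\dim U/W\ge1$, and let $d_0$ be the least weight in $U\setminus W$. Let $2^{-v}<\zeta<1$, $0<\tau<1$, and
\[
\rho=\KL(\zeta\|2^{-v}),\qquad 0<p<\frac{(1-\zeta)d_0}{2m}.
\]
If $\lambda(W,\tau)<\rho$, then $(p,\tau)$ is realizable. If $\lambda_\lin(W,\tau)<\rho$, then $(p,\tau)$ is $\kappa$-realizable.
\end{thm}

The rest of this section proves both statements together. Write $\lambda$ for the relevant leakage. For the second statement, read ``linear error-free delivery'' for ``error-free delivery'' and ``erasure law'' for ``channel law''.

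\subsection{The Prefetching and Delivery Schemes}
We first choose the constants. Put $\eta=(\rho-\lambda)/5$. Choose a polynomial $\Phi$ with $0\le\Phi-\log(\Psi+\eta/2)\le\eta$ on $[-1,1]^m$. By \eqref{eq:coset}, independent channel laws of capacity at most $\tau$ satisfy
\begin{equation}
\E\Phi(\varsigma z)\le\lambda+2\eta.\label{eq:phi}
\end{equation}
Choose $\gamma>0$ so that $m\gamma$ times the sum of the absolute values of the coefficients of $\Phi$ is at most $\eta$. Take $a,Q$ from Lemma \ref{Lem:mix}. Choose an integer $J>a$ with
\begin{equation}
ma+m\sqrt J\le\eta J,\label{eq:J}
\end{equation}
and put $k=mJ$. For a sufficiently large constant integer $s$, put
\[
G=s^6,\qquad B=kG+s^5+s^4 .
\]
The only growing parameter is an integer $\ell$. Set $n=B\ell$, $T=GJ\ell$ and $F=\lfloor\rho T\rfloor$.

\textit{Cells and groups.} Divide $x\in\F^n$ into $B$ \textit{cells} of $\ell$ bits each. Apply Lemma \ref{Lem:mix} to $[J\ell]$. Partition $[J\ell]$ into sets $I_1,\ldots,I_J$ of size $\ell$ so that each of the first $J-a$ lies inside one part. This is possible because each part leaves a remainder smaller than $\ell$.

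A \textit{group} $g$ consists of an $m\times J$ array of distinct cells and a \textit{seed}. The seed specifies listed permutations $\pi_1,\ldots,\pi_m$, by their indices in $[Q]$, and a permutation $\varsigma$ of $[m]$. Each row of the array forms a string of length $J\ell$, in which the $j$th cell is written in order on the positions $I_j$. For $t\in[J\ell]$, block $t$ is the vector in $\F^m$ whose coordinate $\varsigma(i)$ is bit $\pi_i^{-1}(t)$ of row $i$. Let $\sigma_g(x)$ be the sequence of these blocks modulo $W$.

\textit{Users.} There is one user for each ordered choice of $G$ groups with no cell in common. So $K$ does not depend on $\ell$. For user $i$, let $\sigma_i(x)\in(\F^m/W)^T$ list the values $\sigma_g(x)$ of its groups.

\textit{Outer code.} There is an $F$-dimensional subspace $\mathcal C$ of $(U/W)^T$ whose nonzero words have fewer than $\zeta T$ zero symbols. Indeed, take a random linear map from $\F^F$ to $(U/W)^T$. By the Chernoff bound, a given nonzero input has at least $\zeta T$ zero symbols with probability at most $2^{-\rho T}$, and there are fewer than $2^{\rho T}$ such inputs. Fix a linear map $\phi:(\F^m/W)^T\to\F^F$ that is bijective on $\mathcal C$.

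\textit{Prefetching.} The library consists of $X_1,\ldots,X_K$ and $\lceil2B/(\rho GJ)\rceil$ further files. The string $x$ is the first $n$ bits of these further files. User $i$ demands $X_i$ and caches
\[
\sigma_i(x)\bmod\mathcal C\qquad\text{and}\qquad X_i+\phi(\sigma_i(x)).
\]

\textit{Delivery.} The server sends $x$. If two libraries are confusable for user $i$, then $\sigma_i(x-x')$ is a nonzero word of $\mathcal C$. Hence $x-x'$ has weight greater than $(1-\zeta)Td_0$. Since $mT/n=kG/B$ tends to 1 as $s\to\infty$, this weight exceeds $2pn$ when $s$ is large. So the delivery corrects $\lfloor pn\rfloor$ errors.

It remains to show that for large $\ell$ no error-free delivery has length at most $\tau n$.

\subsection{The Deficiency Function of a Delivery}
An \textit{object} $o$ is a cell or a group, and $|o|\in\{1,k\}$ is its number of cells. A \textit{family} is a set of objects no two of which share a cell. The set of families is finite and does not depend on $\ell$. For a function $D$ on families, write $D(o|\cS)=D(\cS\cup\{o\})-D(\cS)$.

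\begin{lem}\label{Lem:def}
Suppose that for infinitely many $\ell$ there is an error-free delivery of length at most $\tau n$. Then there is a function $D$ on families, with $D(\emptyset)=0$, satisfying the following.
\begin{itemize}
\item[(a)] If $\cS\subseteq\cS'$ and $o$ uses no cell of $\cS'$, then $0\le D(o|\cS)\le D(o|\cS')\le|o|$.
\item[(b)] The family of all $B$ cells has $D\le\tau B$. Every family of $G$ groups has $D\ge\rho GJ$.
\item[(c)] Let $\mathcal R$ be an $m\times J$ array of distinct cells unused by $\cS$, with rows $\mathcal R_i$. Let $g$ be the group with this array and a uniform seed. Then
\begin{align*}
\E D(\cS\cup\{g\})\le{}&D(\cS\cup\mathcal R)+ma+J(\lambda+3\eta)\\
&-\sum_{i=1}^m\min\Big\{\sum_{c\in\mathcal R_i}D(c|\cS),\,J\tau\Big\}.
\end{align*}
\end{itemize}
\end{lem}
\begin{IEEEproof}
Restrict attention to libraries with $X_i=\phi(\sigma_i(x))$ for all $i\in[K]$ and with all unused bits zero. These are parametrized linearly by $x$. Some set $A$ of at least $2^{(1-\tau)n}$ strings $x$ gives the same transmission. In the linear case take $A$ to be the kernel. On $A$, the value $\sigma_i(x)\bmod\mathcal C$ determines $X_i$ and therefore $\sigma_i(x)$. So
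\begin{equation}
|\sigma_i(A)|\le2^{rT-F}.\label{eq:img}
\end{equation}

Draw $x$ from the uniform distribution $\nu$ on $A$. For a family $\cS$, let $Y_\cS$ list the contents of its cells and the values $\sigma_g(x)$ of its groups. Let $\dim\cS$ be the length of this list in bits, which is $\ell$ per cell and $rJ\ell$ per group. Define
\[
D_\ell(\cS)=\big(\dim\cS+\log\nu(Y_\cS)\big)/\ell ,
\]
with all probabilities evaluated at the sampled $x$. We obtain $D$ as a limit of $D_\ell$ at well chosen points $x$.

\textit{Step 1: pointwise inequalities.} For functions $Y,Y'$ of $x$ and any conditional distribution $q$,
\begin{equation}
\log\nu(Y|Y')\ge\log q(Y|Y')-\sqrt\ell\label{eq:gibbs}
\end{equation}
except with probability at most $2^{-\sqrt\ell}$. This follows by summing $\nu(y')\nu(y|y')$ over the pairs that violate it. Apply \eqref{eq:gibbs} to $\nu(Y_o|Y_\cS)$ with $q$ uniform, and to $\nu(Y_o|Y_{\cS'})$ with $q=\nu(Y_o|Y_\cS)$. Together with $\nu\le1$, this gives (a) for $D_\ell$ up to $o(1)$. Taking $q$ uniform on $\sigma_i(A)$ and using \eqref{eq:img} gives the second part of (b) up to $o(1)$. The first part follows from the size of $A$.

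\textit{Step 2: predictions within a cell.} For a cell $c$ unused by $\cS$, with bits $x_{c,1},\ldots,x_{c,\ell}$, put
\begin{equation}
z_{c,j}=2\nu(x_{c,j}\,|\,Y_\cS,x_{c,1},\ldots,x_{c,j-1})-1.\label{eq:z}
\end{equation}
Then $\sum_j\log(1+z_{c,j})=\ell D_\ell(c|\cS)$. The conditioning variables determine $\theta=|z_{c,j}|$, and given them $z_{c,j}=\pm\theta$ with probabilities $(1\pm\theta)/2$. Hence
\[
\sum_j\big(\log(1+z_{c,j})-\cp|z_{c,j}|\big),\quad
\sum_j\big(z_{c,j}^{2b+1}-z_{c,j}^{2b+2}\big)
\]
are sums of martingale differences of uniformly bounded variance. By Chebyshev's inequality, with probability $1-o(1)$ they are at most $\ell^{2/3}$ in absolute value for all $\cS$, $c$ and integers $0\le b\le\log\ell$.

\textit{Step 3: predicting a group.} Fix $\cS$, an array $\mathcal R$ and a seed. In each row, select any subset of the first $J-a$ cells. Define $z_i:[J\ell]\to[-1,1]$ by \eqref{eq:z} on the selected cells of row $i$, and by zero elsewhere.

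We define a distribution $q$ for the contents of $\mathcal R$, given $Y_\cS$ and $\sigma_g(x)$, by generating the blocks in the order $t=1,2,\ldots$. Each of the $|W|$ candidates for block $t$ gets probability proportional to a product of $m$ factors, one for each bit. The factor is the conditional probability in \eqref{eq:z} for a bit of a selected cell, and $1/2$ otherwise. Where this is undefined, use the uniform distribution on the candidates. The rule is legitimate because $\pi_i$ is increasing on each selected cell, so the earlier bits of that cell lie in earlier blocks.

Let $z^t=(z_i(\pi_i^{-1}(t)))_{i\in[m]}$. By \eqref{eq:psi}, the true block $t$ gets probability $\prod_i(1+z_i^t)/(|W|\Psi(\varsigma z^t))$. Also $\dim\mathcal R-\dim\{g\}=J\ell\log|W|$. So \eqref{eq:gibbs} and $\log\Psi\le\Phi$ give
\begin{multline}
D_\ell(\cS\cup\mathcal R)-D_\ell(\cS\cup\{g\})\\
\ge\sum_{c\text{ selected}}D_\ell(c|\cS)-\frac1\ell\sum_t\Phi(\varsigma z^t)-o(1).\label{eq:pred}
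\end{multline}

\textit{Step 4: the limit.} The number of uses of \eqref{eq:gibbs} does not depend on $\ell$. So for large $\ell$ we can fix one $x\in A$ for which all the preceding estimates hold, for all families, groups and selections. Pass to a subsequence on which $D_\ell\to D$ and, for every $\cS$ and $c$, the empirical distribution of $(z_{c,j})_j$ converges weakly. Properties (a) and (b) follow.

By Step 2, each limiting distribution has $\E[(z-z^2)z^{2b}]=0$ for all $b\ge0$. By polynomial approximation, the conditional mean of $z$ given $|z|$ is $z^2$. So the limit is a channel law, and Step 2 shows that its capacity is $D(c|\cS)$. If $A$ is a subspace, every $z_{c,j}$ is 0 or 1, and the limit is an erasure law.

For (c), select in each row a maximal subset of the first $J-a$ cells with $\sum D(c|\cS)\le J\tau$. Since each term lies in $[0,1]$, the selected sum is at least
\[
\min\Big\{\sum_{c\in\mathcal R_i}D(c|\cS),\,J\tau\Big\}-a .
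\]
The empirical distribution of $z_i$ tends to a channel law of capacity at most $\tau$.

The functions $z_i$ do not depend on the seed of $g$, and the $\pi_i$ are independent. Apply \eqref{eq:mix} to powers of the $z_i$. It shows that the average of any monomial in $z^t$, over $t$ and the $\pi_i$, is within $m\gamma$ of the product of the corresponding empirical moments. By \eqref{eq:phi} and the choice of $\gamma$, the average of $\Phi(\varsigma z^t)$ over $t$ and the seed is at most $\lambda+3\eta+o(1)$. Averaging \eqref{eq:pred} over the seed now gives (c).
\end{IEEEproof}

\subsection{Replacing Cells by Groups}
\label{Sec:Replace}
The next lemma completes the proof of Theorem \ref{Thm:lift}.

\begin{lem}
If $s$ is large enough in terms of $m,J,\eta$, then no function $D$ has the properties in Lemma \ref{Lem:def}.
\end{lem}
\begin{IEEEproof}
Suppose that $D$ exists. Put $w=s^4\ge k$ and $L=s^5$. For $kj+b\le B$, let $\cS_{j,b}$ be a uniform family of $j$ groups and $b$ cells. Define
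\[
f(j,b)=\E D(\cS_{j,b}),\qquad\omega(j,b)=f(j,b+1)-f(j,b).
\]
By (a), $\omega(j,b)$ lies in $[0,1]$ and is nondecreasing in $b$.

Generate $\cS_{j,b}$ from a uniform ordering of the cells and independent seeds. Swapping two cells or changing one seed alters at most two objects, so by (a) it changes $D$ by at most $2k$. The martingale that exposes the ordering and the seeds thus has at most $2B$ increments, each bounded by $2k$. Its variance is at most $8k^2B$, and so
\begin{equation}
\E|D(\cS_{j,b})-f(j,b)|\le3k\sqrt B.\label{eq:conc}
\end{equation}

Put $b_j=B-w-kj$. Fix $j<G$ and $0\le b\le b_{j+1}$. Write $\cS=\cS_{j,b}$, $\omega=\omega(j,b)$ and
\[
e(j,b)=\omega(j,b+w)-\omega(j,b)\ge0 .
\]
Let $\bar D$ be the average of $D(c|\cS)$ over the cells $c$ unused by $\cS$, so that $\E\bar D=\omega$. Obtain $\cS'$ from $\cS$ by adding $w$ random unused cells. By (a),
\[
w\bar D\le\E[D(\cS')\,|\,\cS]-D(\cS).
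\]
The right side has mean at most $w\,\omega(j,b+w)$. Therefore \eqref{eq:conc} gives
\begin{equation}
\E(\omega-\bar D)_+=\E(\bar D-\omega)_+\le e(j,b)+6k\sqrt B/w.\label{eq:dev}
\end{equation}

Now average (c) over $\cS$ and a uniform array of unused cells. Given $\cS$, each row sum has mean $J\bar D$ and variance at most $J$. Using \eqref{eq:J} and \eqref{eq:dev}, we get
\[
f(j+1,b)\le f(j,b+k)-k\min(\omega,\tau)+\Lambda+ke(j,b),
\]
where $\Lambda=J(\lambda+4\eta)+6k^2\sqrt B/w$.

Let $\varphi_j(b)=f(j,b)-\tau b$ for $0\le b\le b_j$. Put $b'=b+k$ if $\omega(j,b)\ge\tau$, and $b'=b$ otherwise. In the latter case use $f(j,b+k)-k\omega\le f(j,b)+ke(j,b)$. In both cases,
\begin{equation}
\varphi_{j+1}(b)\le\varphi_j(b')+\Lambda+2ke(j,b).\label{eq:step}
\end{equation}
Because $\omega(j,\cdot)$ is nondecreasing, the map $b\mapsto b'$ is injective. Because it also lies in $[0,1]$, we have $\sum_be(j,b)\le w$.

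Let $\Gamma_j$ be the mean of the $L$ largest entries of $(\varphi_j(b))_b$. This is defined because $b_j\ge b_G=L$. Summing \eqref{eq:step} over the indices of the $L$ largest entries of $\varphi_{j+1}$ gives
\[
\Gamma_{j+1}\le\Gamma_j+\Lambda+2kw/L .
\]
The function $f(0,\cdot)$ is convex, with $f(0,0)=0$ and $f(0,B)\le\tau B$. Hence $\Gamma_0\le0$. By (a) and (b), $\Gamma_G\ge\rho GJ-L$. Combine these bounds, divide by $G$, and use $\rho=\lambda+5\eta$ and $B\le(k+2)s^6$. The result is
\[
\eta J\le\big(6k^2\sqrt{k+2}+2k+1\big)/s,
\]
which is false for large $s$.
\end{IEEEproof}

\section{Error Correcting Delivery Beyond Concatenation}
We now apply Theorem \ref{Thm:lift} to three pairs of nested codes and compare the results with an upper bound.

\subsection{Error Fractions Close to $1/4$}
\label{Sec:High}

\begin{thm}\label{Thm:high}
Let $\epsilon=2^{-\mu}$ for an integer $\mu\ge3$. Then $(1/4-\epsilon,\ \epsilon^{3/2})$ is realizable.
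\end{thm}
\begin{IEEEproof}
Take $U,W$ from Example \ref{eg:rm} with $m=2^\mu$, so that $v=\mu$ and $d_0=m/2$. Let $\zeta=3/m$. Then $(1-\zeta)d_0/(2m)>1/4-\epsilon$, and
\[
\rho=\KL\Big(\frac3m\Big\|\frac1m\Big)\ge\frac{3\log3-2/\ln2}m>\frac{1.8}m .
\]
Let $\tau=m^{-3/2}$. By \eqref{eq:cap}, a channel law of capacity at most $\tau$ has $0\le\E z=\E\theta^2\le2\tau\ln2$. The code $W^\perp$ consists of the words of even weight. So Jensen's inequality and \eqref{eq:psi} give
\[
\lambda(W,\tau)\le\log\cosh(2m\tau\ln2)\le2m^2\tau^2\ln2<\frac{1.4}m .
\]
Theorem \ref{Thm:lift} applies.
\end{IEEEproof}

\begin{cor}\label{Cor:gap}
Let $p=1/4-\epsilon$, and consider the problems of Theorem \ref{Thm:high}, which have error correcting deliveries of length $n$.
\begin{itemize}
\item[(i)] Every concatenation that corrects a fraction $p$ of its own bits has length at least
\[
\frac{(1-o(1))\,n}{10\sqrt\epsilon\,\log(1/\epsilon)}\qquad(n\to\infty).
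\]
\item[(ii)] If $\mu\ge15$, there is $c_1>0$ such that, for large $n$, every concatenation correcting $\lfloor pn\rfloor$ errors has length at least $(1+c_1)n$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
The classical code must have at least $2^{\epsilon^{3/2}n-1}$ words. At $\Delta=2p$, the bound \eqref{eq:lp} is at most $h(5\epsilon^2)\le10\epsilon^2\log(1/\epsilon)$. This proves (i). For $\mu\ge15$ this bound is strictly below $\epsilon^{3/2}$. By continuity, for small $c_1$ it still excludes codes of rate $\epsilon^{3/2}/(1+c_1)$ and relative distance $2p/(1+c_1)$. This proves (ii).
\end{IEEEproof}

The Elias--Bassalygo argument limits how large the gain can be.

\begin{thm}\label{Thm:elias}
For $0<p<1/4$,
\[
C(p)\le1-h\Big(\frac{1-\sqrt{1-4p}}2\Big).
\]
In particular, $C(1/4-\epsilon)\le4\epsilon$ and $C(p)\le1-h(p)$.
\end{thm}
\begin{IEEEproof}
Take a $\lfloor pn\rfloor$-error correcting delivery of length $n$, and fix $0<\varrho<(1-\sqrt{1-4p})/2$. Random centres give a cover of $\F^n$ by $2^{(1-h(\varrho))n+O(\log n)}$ balls of radius $\varrho n$. Let the server name a ball that contains the delivered word.

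Each user lists the values of its file that are consistent with this ball and its cache. Distinct values come from words of the ball at distance greater than $2pn-1$. By the Johnson bound \cite{MS}, the list size is bounded in terms of $p$ and $\varrho$ for large $n$. The server knows every list, and it sends the position of the true value in each. This is an error-free delivery of length $(1-h(\varrho))n+O(K+\log n)$. Let $\varrho$ increase to its limit. The last two bounds follow from \eqref{eq:cap} and from $(1-\sqrt{1-4p})/2\ge p$.
\end{IEEEproof}

By \eqref{eq:ham} and \eqref{eq:cap}, $R_c(1/2-2\epsilon)\ge8\epsilon^2/\ln2$. So with a fixed number of users, concatenation never loses more than a factor $1/\epsilon$ asymptotically.

\begin{exmp}
Take $\epsilon=2^{-30}$. By Corollary \ref{Cor:gap}, every concatenation correcting a fraction $1/4-\epsilon$ of errors is eventually more than 100 times as long as the delivery of Section \ref{Sec:Lift}, which simply sends $x$ uncoded.
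\end{exmp}

\subsection{Small Error Fractions}
\label{Sec:Low}
The first result concerns linear concatenation, which gives the $\kappa$-bound of \cite{DSC,ByC,KTR}.

\begin{thm}\label{Thm:lin}
For $0<p\le1/300$,
\[
1-15p\le C_\lin(p)\le1-2p .
\]
For every $p\le2^{-15}$, the problems giving the lower bound have the following property, for some $c_2>0$ and all large $n$. Every concatenation that starts from a linear error-free delivery and corrects $\lfloor pn\rfloor$ errors has length at least $(1+c_2)n$.
\end{thm}
\begin{IEEEproof}
Deleting $2\delta$ bits from a linear $\delta$-error correcting delivery leaves a linear error-free one. This is the Singleton bound of \cite{DSC}, and it gives the upper bound.

For the lower bound take $m=\lceil1/(20p)\rceil-1$ and $U=\F^m$, and let $W$ be the even weight code. Then $v=d_0=1$. With $\zeta=0.9$ we have $p<(1-\zeta)/(2m)$ and $\rho=1-h(0.1)>1/2$. Here $\Psi(z)=1+\prod_iz_i$. So for $\tau=1-15p$,
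\[
\lambda_\lin(W,\tau)\le\tau^m\le\exp(-0.75+15p)<1/2 ,
\]
and Theorem \ref{Thm:lift} applies. If $p\le2^{-15}$, then $h(p)>15p$. The last claim follows from \eqref{eq:ham} and continuity, as in Corollary \ref{Cor:gap}.
\end{IEEEproof}

Measured against arbitrary error-free delivery, the least redundancy is given to first order by the sphere-packing bound.

\begin{thm}\label{Thm:low}
As $p\to0$, $\;1-C(p)=(1+o(1))\,p\log(1/p)$.
\end{thm}
\begin{IEEEproof}
Theorem \ref{Thm:elias} gives $1-C(p)\ge h(p)$. For the other direction, fix $0<\zeta<1/4$ and an integer $t>36\zeta^{-4}$. Let $m=\lfloor(1-\zeta)t/p\rfloor$ and $\mu=\lceil\log(m+1)\rceil$. The estimates below hold for small $p$.

\textit{The codes.} A subcode of a shortened BCH code \cite{MS} gives $U<\F^m$ of codimension $t\mu$ and distance at least $2t+1$. Let $A_w$ be its number of words of weight $w$. For $t\le w\le m/2$, changing $t$ ones to zeros in these words gives distinct results. So $A_w\binom wt\le\binom m{w-t}$, and
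\[
A_w\Big/\binom mw\le\binom{m-w+t}t^{-1}\le(2t/m)^t .
\]
Exchanging zeros and ones gives the same final bound for $m/2\le w\le m-t$. There are no words of weight $0<w<t$, and at most one word has weight above $m-t$.

Put $v=\lceil\zeta t\mu\rceil$ and $r=t\mu+v$. Apply Markov's inequality to a random subspace of codimension $v$ in $U$. It shows that some such subspace $W$ has at most $2m2^{-v}A_w$ words of weight $w$, for every $w\ge1$. In particular, $W$ has no word of weight above $m-t$. Hence, for every $y\ne\mathbf0$ and a uniform permutation $\varsigma$,
\begin{equation}
\Pr[\varsigma y\in W]\le2m2^{-v}(2t/m)^t\le2^{2\mu-r}.\label{eq:hash}
\end{equation}

\textit{The leakage.} We use \eqref{eq:hash} as in the usual analysis of universal hashing. Let $\tau=1-r/m$, and take independent channel laws of capacity at most $\tau$. Put $\iota=-\log P_\theta(e)$. This is a sum of independent nonnegative terms $\iota_i$, and $\E\iota\ge r$. By \eqref{eq:coset}, \eqref{eq:hash} and Jensen's inequality over $\varsigma$,
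\begin{align*}
\E\log\Psi(\varsigma z)&\le r+\E\log\big(2^{-\iota}+2^{2\mu-r}\big)\\
&\le\E(r-\iota)_++2\mu+1 .
\end{align*}
Values $\iota_i>2\mu$ contribute at most $4\mu^22^{-2\mu}\le1/m$ to $\E\iota_i^2$. Thus $\iota$ has variance at most $2\mu\E\iota+1$. The variable $r\iota/\E\iota$ is at most $\iota$, has mean $r$, and has variance at most $2\mu r+1$. Hence
\[
\E(r-\iota)_+\le\sqrt{2\mu r+1}\le2\mu\sqrt t .
\]
It follows that
\[
\lambda(W,\tau)\le5\mu\sqrt t<\zeta v-1\le\KL(\zeta\|2^{-v}).
\]
Also $p\le(1-\zeta)t/m<(1-\zeta)d_0/(2m)$. So Theorem \ref{Thm:lift} gives
\[
1-C(p)\le\frac rm=\Big(\frac{1+\zeta}{1-\zeta}+o(1)\Big)p\log\frac1p .
\]
Since $\zeta$ was arbitrary, the theorem follows.
\end{IEEEproof}

Concatenation with Gilbert--Varshamov codes has relative redundancy $h(2p)$, which is asymptotically twice that of Theorem \ref{Thm:low}. Whether better classical codes close this gap depends on $R_c$, and we do not decide it. Thus at small $p$ we prove strict suboptimality only for linear concatenation.

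\section{Conclusion}
We showed that the optimality of concatenation does not extend to general linear prefetching on a binary link. With a fixed number of users and a suitable prefetching and demand, its loss is unbounded as the error fraction tends to $1/4$. We also determined $1-C(p)$ to first order, and $1-C_\lin(p)$ up to a constant factor, for small $p$. The order of $C(1/4-\epsilon)$, which lies between $\epsilon^{3/2}$ and $\epsilon$, remains open. So does the question of whether such a loss can occur with uncoded prefetching, or for the peak rate.

\end{document}
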